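# NONEXPANSIVE FORWARD–BACKWARD SPLITTING FOR VARIATIONAL INCLUSIONS ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-point methods for the inclusion $0\in Ax+Bx$ on Hadamard manifolds often assume that the forward step of $A$ is nonexpansive, although this can fail even for gradients of smooth convex functions. We construct splitting mappings which are explicit in $A$, use one resolvent of $B$, are exactly nonexpansive, and have the solutions as their fixed points. Here $A$ is bounded and inverse strongly monotone, $B$ is monotone with everywhere defined resolvents, and the step sizes are small and fixed. On any ball containing a solution, in any finite dimensional Hadamard manifold, two evaluations of $A$ suffice. Unless the ball is flat, no smooth nondegenerate formula in the data of a single forward–backward step achieves this. If the manifold $\mathcal M$ is symmetric and $B$ has a closed convex domain and a bounded selection, we obtain a nonexpansive mapping of the whole, possibly unbounded, domain. It uses $2^{\dim\mathcal M}$ evaluations of $A$, or four if the curvature is negative. Applications include viscosity iterations with residual $O(1/n)$ and a stable proximal gradient method.

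**Keywords.** Forward–backward splitting; Nonexpansive mapping; Inverse strongly monotone vector field; Viscosity iteration method; Symmetric space; Hadamard manifold.

## 1. Introduction

In 1977, Baillon and Haddad [2] proved that the gradient of a convex function on a Hilbert space is inverse strongly monotone whenever it is Lipschitz. For an inverse strongly monotone operator $A$, the forward step $I-\lambda A$ is nonexpansive for small $\lambda>0$. Composing it with the resolvent of a maximal monotone operator $B$ turns the inclusion

$$0\in Ax+Bx \tag{1.1}$$

into a fixed-point problem for a computable nonexpansive mapping. Much of the theory of splitting methods rests on this reduction.

Now let $A$ and $B$ be vector fields on a Hadamard manifold $\mathcal M$. Fixed-point iterations for (1.1) were studied in this setting by Al-Homidan et al. [1] and Chang et al. [6]. Recently, Ceng, Zeng and Zhao [5] sought a point of

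$$\Omega=\mathrm{Fix}(S)\cap \mathrm{EP}(\Phi)\cap\bigcap_{i=0}^\infty (A_i+B)^{-1}0 \tag{1.2}$$

in a possibly unbounded convex set, where $S$ is nonexpansive and $\mathrm{EP}(\Phi)$ is the solution set of an equilibrium problem. Their viscosity method uses the forward–backward mappings $x\mapsto J^B_\lambda\exp_x(-\lambda A_ix)$. These are nonexpansive because condition (3.1) of [5] requires the forward steps to be so.

That requirement does not follow from the Hilbert space hypotheses. Foglia and Colao [7] observed that the gradient step of a smooth convex function on the hyperbolic plane need not be nonexpansive, and replaced it by a resolvent. Ghirardelli et al. [8] gave conditions on the field and the step size under which the forward step is nonexpansive in constant curvature. Murari et al. [14] built nonexpansive gradient steps from Busemann functions. Some explicit methods can be analysed without nonexpansivity; see, e.g., [13]. To our knowledge, however, no explicit nonexpansive splitting has been available for the whole class of bounded inverse strongly monotone fields, even on the hyperbolic plane with $B=0$.

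The aim of this paper is to restore the reduction by changing the mapping. Let $A$ be bounded and inverse strongly monotone, and let $B$ be monotone with everywhere defined resolvents. We prove three results.

* On any ball which contains a solution, two evaluations of $A$ and one resolvent give, for small step sizes, a nonexpansive mapping whose fixed points are the solutions in the ball (Theorem 3.2).
* If the ball is not flat, no smooth nondegenerate formula in the data of one forward–backward step has this property (Theorem 3.3).
* If $\mathcal M$ is symmetric and $B$ has a closed convex domain and a bounded selection, the ball can be dispensed with, at the cost of finitely many further evaluations of $A$ (Theorem 3.4). This covers hyperbolic spaces, manifolds of positive definite matrices, and their products.

Our correction of the forward–backward step is related to those of Tseng [18] and Malitsky [12]. Theorem 3.2 uses a viscosity term which is quadratic in the residual, in the spirit of von Neumann and Richtmyer [15]. The quadratic form which we make positive in Theorem 3.4 resembles the algebraic stability form of Burrage and Butcher [4].

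## 2. Preliminaries

Throughout, $\mathcal M$ is a smooth finite dimensional Hadamard manifold with metric $\langle\cdot,\cdot\rangle$ and distance $d$; see [17]. Convexity means geodesic convexity. We write $\mathcal P_{y\to x}$ for parallel transport along the geodesic from $y$ to $x$, $D(o,\rho)$ for a closed ball, and $P_C$ for the metric projection onto a closed convex set $C$. The mapping $P_C$ is nonexpansive.

A vector field $A$ is *$1/L$-inverse strongly monotone* on a convex set if, on that set,

$$\langle \mathcal P_{y\to x}Ay-Ax,\exp_x^{-1}y\rangle\ge L^{-1}\|\mathcal P_{y\to x}Ay-Ax\|^2. \tag{2.1}$$

Such a field is $L$-Lipschitz. If $h$ is $C^2$ and $0\le \mathrm{Hess}\,h\le L$, then $\nabla h$ satisfies (2.1). This follows by integrating $\|\mathrm{Hess}\,h\,(X)\|^2\le L\,\mathrm{Hess}\,h(X,X)$ along a geodesic.

A set-valued field $B$ is *monotone* if $\langle\mathcal P_{y\to x}w'-w,\exp_x^{-1}y\rangle\ge0$ whenever $w\in Bx$ and $w'\in By$. Its resolvent is defined by

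$$z=J_\lambda^By\iff \exp_z^{-1}y\in\lambda Bz,$$

and is single-valued and nonexpansive [11]. It is defined everywhere if, for example, $B$ is the subdifferential of a proper lower semicontinuous convex function.

We test nonexpansivity by differentiating along a unit speed geodesic $x=x(s)$. Put $e=\dot x$, and let dots denote covariant derivatives in $s$. With the convention $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$, the form

$$q(\xi,w)=\langle R(\xi,e)w,e\rangle\qquad(\xi,w\in T_x\mathcal M)$$

is symmetric and positive semidefinite. We work in two settings, each with its own seminorm $|\cdot|_*$.

**(L)** The point $x$ lies in a fixed compact set, the arguments of $\exp_x$ have bounded length, and $|\xi|_*=\|\xi\|$.

**(S)** The manifold is symmetric, $x$ is arbitrary, the arguments of $\exp_x$ have length at most a small constant, and $|\xi|_*=q(\xi,\xi)^{1/2}$.

Constants in $O(\cdot)$ depend only on $\mathcal M$ and, in (L), on the compact set and the length bound.

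In (S) we use the following standard facts [10, Chapters IV and V]. The tensor $R$ is parallel, and transvections along a geodesic realize parallel transport along it. The Lie algebra of the transvection group is $\mathfrak g=\mathfrak k\oplus T_x\mathcal M$. We have $R(\xi,e)w=-[[\xi,e],w]$, and $|\xi|_*=\|[\xi,e]\|$ for a suitable norm on $\mathfrak k$. In particular, $\|R(\xi,e)\|=O(|\xi|_*)$.

**Lemma 2.1.** *Let $\xi,w$ be vector fields along $x(s)$, differentiable at a given $s$. Let $Y$ be the velocity of $\exp_x\xi$, and let $\omega$ be the covariant derivative of $\mathcal P_{x\to\exp_x\xi}w$, both transported back to $x$. Put $\Lambda=|\xi|_*+\|\dot\xi\|$. In either setting:*

(i) $Y=e+\dot\xi+O(\|\xi\|\Lambda)$ *and* $\omega=\dot w+O(\|w\|\Lambda)$;

(ii) $\langle\dot w,e\rangle=\langle\omega,Y\rangle-\langle\omega,Y-e\rangle-q(\xi,w)+O(\|\xi\|\,|w|_*\Lambda)$;

(iii) $\|Y\|^2=1+2\langle\dot\xi,e\rangle+O(\Lambda^2)$.

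*Proof.* Identify the tangent spaces along $t\mapsto\exp_x t\xi$ by parallel transport, and write $R_t$ for the curvature tensor there. Then $Y=Z(1)$, where $Z$ is the Jacobi field given by

$$Z''=R_t(\xi,Z)\xi,\qquad Z(0)=e,\qquad Z'(0)=\dot\xi .$$

Commuting the covariant derivatives in $s$ and $t$ gives

$$\omega=\dot w+\int_0^1R_t(\xi,Z)w\,dt. \tag{2.2}$$

Since $\|R_t(\xi,e)\|=O(|\xi|_*)$, Gronwall's inequality yields $Z(t)=e+t\dot\xi+O(\|\xi\|\Lambda)$. This proves (i).

Next,

$$\langle R_t(\xi,Z-e)w,e\rangle=\langle R_t(w,e)\xi,Z-e\rangle=O(|w|_*\|\xi\|\Lambda).$$

Also, $R_t-R_0$ is zero in (S) and is $O(\|\xi\|)$ in (L). Hence

$$\langle R_t(\xi,Z)w,e\rangle=q(\xi,w)+O(\|\xi\|\,|w|_*\Lambda).$$

Together with (2.2), this gives (ii). Taking $w=\xi$ gives $\langle Z'',e\rangle=O(\Lambda^2)$. Now (iii) follows from $\|Y\|^2=1+2\langle Y-e,e\rangle+\|Y-e\|^2$. □

For $a,v\in T_x\mathcal M$ and $z=\exp_xv$, define

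$$m(a,v)=\mathcal P_{z\to x}\exp_z^{-1}\big(\exp_x(-a)\big)+a+v .$$

This vector is zero in a flat space.

**Lemma 2.2.** *In either setting, $\|m\|=O(\|a\|\|v\|)$. In* (L),

$$\|\dot m\|=O(\|a\|\|v\|+\|\dot a\|\|v\|+\|a\|\|\dot v\|).$$

*In* (S),

$$\|\dot m\|=O(\|\dot a\|\|v\|+\|a\|\|\dot v\|),\qquad |m|_*=O(|a|_*\|v\|+\|a\|\,|v|_*).$$

*Proof.* The mapping $m$ is smooth in $(x,a,v)$ and vanishes when $a=0$ or $v=0$. This gives the first two estimates. In (S), transvections show that the expression for $m$ in a parallel frame along $x(s)$ is independent of $s$. This gives the third.

For the last estimate, let $\mathrm{Exp}$ be the group exponential. The vector $b=m-a-v$ satisfies $\mathrm{Exp}(b)x=\mathrm{Exp}(-v)\mathrm{Exp}(-a)x$. Applying $g\mapsto g\sigma(g)^{-1}$, where $\sigma$ is the involution at $x$, we find

$$m=\tfrac12\mathrm{Exp}^{-1}\big(\mathrm{Exp}(-v)\mathrm{Exp}(-2a)\mathrm{Exp}(-v)\big)+a+v .$$

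The right side is smooth and Ad-equivariant near $0\in\mathfrak g\times\mathfrak g$, and it still vanishes when $a=0$ or $v=0$. Differentiating the equivariance gives

$$[e,m]=\partial_am\,[e,a]+\partial_vm\,[e,v],$$

where $\partial_am=O(\|v\|)$ and $\partial_vm=O(\|a\|)$. □

**Lemma 2.3** (see [19]). *Let $T$ be a nonexpansive self-mapping of a closed convex set $C$ with $\mathrm{Fix}(T)\neq\emptyset$, and let $f:C\to C$ be a contraction. Suppose that $\{\alpha_n\}\subset(0,1)$ satisfies*

$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty. \tag{2.3}$$

*Then, for any $x_0\in C$, the sequence*

$$x_{n+1}=\exp_{f(x_n)}\big((1-\alpha_n)\exp^{-1}_{f(x_n)}Tx_n\big) \tag{2.4}$$

*converges to the unique point $x^*=P_{\mathrm{Fix}(T)}f(x^*)$.*

## 3. Algorithms and Convergence Criteria

The following conditions are in force throughout this section:

* $A$ is $1/L$-inverse strongly monotone and $\|A\|\le L$, on a set specified in each theorem;
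* $B$ is monotone, and its resolvents are defined on all of $\mathcal M$.

Using the same $L$ in both bounds is harmless, since $L$ can be increased. For a step size $\lambda>0$, put $\ell=\lambda L$. Given $x$, define

$$a(\xi)=\lambda\,\mathcal P_{\exp_x\xi\to x}A(\exp_x\xi),\qquad a_0=a(0)=\lambda Ax .$$

One forward–backward step produces

$$y=\exp_x(-a_0),\qquad z=J^B_\lambda y,\qquad v=\exp_x^{-1}z,\qquad b=\mathcal P_{z\to x}\exp_z^{-1}y. \tag{3.1}$$

Thus $b=-a_0-v+m$, where $m=m(a_0,v)$. The point $x$ solves (1.1) if and only if $v=0$.

**Lemma 3.1.** *Let $\xi$ be Lipschitz along $x(s)$. For almost every $s$, the vectors of Lemma 2.1 satisfy*

$$\langle\omega,Y\rangle\ge\ell^{-1}\|\omega\|^2\ \text{ for the pair }(\xi,a(\xi)),\qquad \langle\omega,Y\rangle\ge0\ \text{ for the pair }(v,b).$$

*Proof.* All curves and fields involved are locally Lipschitz in $s$, and $\mathcal P_{x\to z}b\in\lambda Bz$. Apply (2.1), respectively the monotonicity of $B$, at parameters $s$ and $s'$. Divide by $(s'-s)^2$ and let $s'\to s$. □

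By Lemma 2.1(ii), transporting $b$ to $x$ creates the term $-q(v,b)\approx q(v,a_0)$. It is linear in the residual $v$ and has no fixed sign. We cancel it by evaluating $A$ also at the reflection $\exp_x2v$ of $x$ in $z$. The remaining errors are quadratic in $v$, so a viscosity term which vanishes at every solution can absorb them.

**Theorem 3.2.** *Let $D=D(o,\rho)$ be a ball in an arbitrary Hadamard manifold $\mathcal M$. There is $\ell_0>0$, depending only on $\mathcal M,o,\rho$, with the following property. Suppose that $A$ satisfies the standing conditions on $D(o,10\rho)$, that $D$ contains a solution of (1.1), and that $0<\theta\le\ell\le\ell_0$. Define $T:D\to\mathcal M$ by (3.1) and*

$$\begin{cases}\nu=\dfrac1{4\rho^2}\min\{\|v\|^2,\sqrt\ell\},\\[2mm] G=b+\tfrac12\big(a_0+a(2v)\big)-\nu\exp_x^{-1}o,\\[1mm] Tx=\exp_x(-\theta G).\end{cases} \tag{3.2}$$

*Then $T$ is nonexpansive, $\mathrm{Fix}(T)=D\cap(A+B)^{-1}0$, and*

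$$\tfrac\theta2\|v\|\le d(x,Tx)\le2\theta\|v\|,\qquad \mathrm{dist}(0,Az+Bz)\le 2\|v\|/\lambda. \tag{3.3}$$

*Proof.* Take $\ell_0\le\min\{1,\rho/4\}$, and let $p\in D$ be a solution. Since $p=J^B_\lambda\exp_p(-\lambda Ap)$, we have $d(z,p)\le2\rho+2\ell$. Hence $\|v\|\le4\rho+2\ell$ and $\exp_x2v\in D(o,10\rho)$. We are therefore in setting (L). Write $w=a(2v)$, $\gamma=1/(4\rho^2)$ and

$$G_0=b+\tfrac12(a_0+w)=-v+m+\tfrac12(w-a_0).$$

**Step 1.** We claim that (3.3) holds for small $\ell_0$. We have $\|w-a_0\|\le2\ell\|v\|$, $\|m\|=O(\ell)\|v\|$ and $\nu\le\gamma\ell^{1/4}\|v\|$. Thus $\|G+v\|=O(\ell^{1/4})\|v\|$, which gives the first part of (3.3) and identifies $\mathrm{Fix}(T)$. The second part holds because $a(v)+b=-v+O(\ell)\|v\|$ is the transport of an element of $\lambda(Az+Bz)$.

For the remaining steps, let $x$ move along a unit speed geodesic in $D$. All quantities are Lipschitz in $s$, and the estimates below hold almost everywhere. Since the Hessian of $\frac12d^2(\cdot,o)$ is at least the identity,

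$$\langle\dot G,e\rangle\ge\langle\dot G_0,e\rangle+\nu-\rho|\dot\nu|. \tag{3.4}$$

We shall prove that, for a constant $c>0$ and small $\ell_0$,

$$\langle\dot G,e\rangle\ge c\sqrt\ell\,\big(\|G\|^2+\|\dot G\|^2\big). \tag{3.5}$$

**Step 2.** We claim that (3.5) holds where $\|v\|^2\ge\sqrt\ell$. There $\nu$ takes its largest value $\gamma\sqrt\ell$, so $\dot\nu=0$.

From $\|a_0\|,\|\dot a_0\|\le\ell$ we get $\|\dot z\|\le\|\dot y\|\le1+O(\ell)$, and hence $\dot v=O(1)$. The norm of the Jacobi field of the variation $\exp_xtv$ is convex in $t$. Therefore

$$\langle\dot v,e\rangle\le\|\dot z\|-1\le O(\ell).$$

Lemmas 2.1(i) and 2.2 and the Lipschitz property of $A$ give $\dot w,\dot m=O(\ell)$. Now (3.4) yields $\langle\dot G,e\rangle\ge\gamma\sqrt\ell-O(\ell)$. Since $G,\dot G=O(1)$, the claim follows.

**Step 3.** We claim that (3.5) holds where $\|v\|<\varepsilon:=\ell^{1/4}$. Let $\omega$ correspond to the pair $(2v,w)$, and set

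$$Q^2=\|v\|^2+\|\dot v\|^2+\ell^{-1}\big(\|\dot a_0\|^2+\|\omega\|^2\big).$$

Lemmas 2.1 and 3.1 give

$$\langle\dot a_0,e\rangle\ge\ell^{-1}\|\dot a_0\|^2,\qquad \langle\dot w,e\rangle\ge\ell^{-1}\|\omega\|^2-2q(v,w)-O(\varepsilon)Q^2 .$$

By Lemma 2.2, $b=O(\varepsilon)$ and $\dot b=-\dot v+O(\varepsilon)Q$. For the pair $(v,b)$, the vectors of Lemma 2.1 thus satisfy $\omega_b=-\dot v+O(\varepsilon)Q$ and $Y_b-e=\dot v+O(\varepsilon)Q$. Consequently,

$$\langle\dot b,e\rangle\ge\|\dot v\|^2-q(v,b)-O(\varepsilon)Q^2 .$$

The curvature terms in $\langle\dot G_0,e\rangle$ add up to

$$-q(v,b+w)=q(v,v)+O(\ell)\|v\|^2\ge-O(\ell)Q^2 .$$

Moreover,

$$\nu-\rho|\dot\nu|\ge\gamma\|v\|^2-2\gamma\rho\|v\|\|\dot v\|\ge\tfrac\gamma2\|v\|^2-\tfrac12\|\dot v\|^2 .$$

So (3.4) gives $\langle\dot G,e\rangle\ge\big(\frac12\min\{1,\gamma\}-O(\varepsilon)\big)Q^2$. Since $G,\dot G=O(Q)$, the claim follows.

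**Step 4.** Apply Lemma 2.1(iii) with $\xi=-\theta G$. By (3.5),

$$\Big\|\frac{d}{ds}Tx\Big\|^2\le1-\big(2c\theta\sqrt\ell-O(\theta^2)\big)\big(\|G\|^2+\|\dot G\|^2\big)\le1,$$

because $\theta\le\ell\le\ell_0$. Integration along the geodesic shows that $T$ is nonexpansive. □

Near $v=0$, formula (3.2) is smooth in $x,a_0,v$ and $a(2v)$. We next show that the last of these data cannot be omitted. In flat space it can: for $\ell\le2$, the ordinary forward–backward mapping, given by $\Psi=-v$ below, is nonexpansive.

**Theorem 3.3.** *Suppose that the curvature does not vanish identically on $D=D(o,\rho)$, and fix $\lambda,L>0$. Let $\Psi(x,a,v)\in T_x\mathcal M$ be smooth for $x\in\operatorname{int}D$ and small $a,v\in T_x\mathcal M$, with*

$$\Psi(x,a,0)=0,\qquad\partial_v\Psi(x,a,0)\ne0 .$$

*Then there are fields $A,B$ satisfying the standing conditions, with $A$ defined on $D(o,10\rho)$, and a solution $p\in\operatorname{int}D$, such that $Tx=\exp_x(-\Psi(x,a_0,v))$ is nonexpansive on no neighbourhood of $p$.*

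*Proof.* Suppose the contrary.

**Step 1.** We construct test problems. Fix $p\in \operatorname{int}D$, a unit vector $e\in T_p\mathcal M$, and $\zeta\in T_p\mathcal M$ with $\|\zeta\|<1$. Let $\Pi$ be the orthogonal projection onto $e^\perp$, and use normal coordinates $\xi$ at $p$.

The Hessian of $\langle\zeta,\xi\rangle$ vanishes at $p$. Choose a homogeneous cubic polynomial $\pi$ such that $\partial_e^2\pi$ cancels the linear part of the $(e,e)$ entry of this Hessian. Put

$$h_\zeta=\langle\zeta,\xi\rangle+\pi(\xi)+\tfrac12\|\Pi\xi\|^2+c\|\xi\|^4 .$$

On $D(o,10\rho)$, in coordinate norms,

$$\mathrm{Hess}\,h_\zeta(X,X)\ge\|\Pi X\|^2-O\big(\|\xi\|\|\Pi X\|\|X\|+\|\xi\|^2\|X\|^2\big)+4c\|\xi\|^2\|X\|^2 .$$

Thus $h_\zeta$ is convex there for large $c$. Let $\iota$ be the indicator function of $D(o,10\rho)$. For small $\eta>0$, the fields

$$A=\eta\nabla h_\zeta,\qquad B=\partial(\eta h_{-\zeta}+\iota)$$

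satisfy the standing conditions, and $p$ is a solution. By compactness, $c$ and $\eta$ can be chosen independently of $p,e,\zeta$. At $p$ we have $\nabla A=\nabla B=\eta\Pi$. Near $p$, the data (3.1) are smooth by the implicit function theorem.

**Step 2.** Put $W=a_0+b$. At $v=0$ we have $W=0$ and $\partial_vW=-H$, where $H\ge I$ is the Hessian of $\frac12d^2(\cdot,y)$. We may therefore use $W$ in place of $v$ as a variable, and write

$$\Psi=\Theta(x,a_0)W+O(\|W\|^2),$$

where $\Theta$ is smooth and nonzero and the remainder is smooth. We claim that $\Theta$ is scalar for small $a_0$.

At $p$,

$$-H\nabla v=\nabla W=\lambda\eta\Pi+\lambda\eta\Pi(I+\nabla v),\qquad\text{so}\qquad\nabla v=-2\lambda\eta(H+\lambda\eta\Pi)^{-1}\Pi .$$

Hence $\nabla v$ and $\nabla W$ have kernel $\mathbf Re$. The range of $\nabla W$ is $e^\perp$, and that of $\nabla v$ is $H^{-1}e^\perp$, a complement of $\mathbf Re$.

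The linear mapping $dT_p=I-\Theta\nabla W$ has norm at most one and fixes $e$. Its adjoint then also fixes $e$, which means that $\Theta e^\perp\subset e^\perp$. Since $p$, $e$ and the small vector $\zeta$ are arbitrary, the claim follows.

**Step 3.** Choose $p,e$ and a small $\zeta$ with $q(\zeta,\zeta)>0$. The functional $q(\cdot,\zeta)$ is nonzero and vanishes at $e$. By Step 2, there is $u\in T_p\mathcal M$ with $\beta:=q(\nabla_uv,\zeta)\ne0$.

We differentiate at $x=\exp_p(tu)$ in the direction of the parallel transport of $e$. As $t\to0$, the vectors $v,W,\dot v,\dot W,\dot a_0$ are $O(t)$, and $\langle W,e\rangle=O(t^2)$.

Let $\omega,Y$ correspond to the pair $(v,b)$. Then $\omega$ and $Y-e$ are $O(t)$. The functions $\langle\dot a_0,e\rangle$ and $\langle\omega,Y\rangle$ of $t$ are smooth and nonnegative and vanish at $t=0$, so they are $O(t^2)$. Lemma 2.1(ii) now gives

$$\langle\dot W,e\rangle=-q(v,b)+O(t^2)=\lambda\eta\beta t+O(t^2).$$

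By Lemma 2.1(iii) and Step 2,

$$\|dT_x(e)\|^2=1-2\,\Theta(p,\lambda\eta\zeta)\,\lambda\eta\beta\, t+O(t^2).$$

This exceeds $1$ for all small $t$ of one sign, a contradiction. □

We now remove the restriction to a ball. The anchor $o$ must be abandoned, because $\exp_x^{-1}o$ is unbounded. On a symmetric space, further evaluations of $A$ can take its place. By Lemma 2.1(ii), an evaluation at $\xi$ contributes $-q(\xi,a(\xi))$. We place the evaluations so that these contributions dominate all errors, for every direction $e$.

**Doubling algorithm.** Fix an integer $N\ge1$, and put $c_k=2\cdot16^k$ for $k\ge0$. Given $x$, compute (3.1). Then form $N$ generations of ordered pairs $E=(\xi_E,\xi'_E)$ of vectors in $T_x\mathcal M$ as follows.

1. Generation $1$ consists of the single pair $\big(0,\ 2v-2\ell^{-1}\|v\|^2a_0\big)$.
2. For a pair $E$, put $\Delta_E=a(\xi'_E)-a(\xi_E)$. The *predecessors* of $E$ are $v$ and the vectors $u_F$ of all ancestors $F$ of $E$. Let $u_E$ be the component of $\Delta_E$ orthogonal to the predecessors.
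3. A pair $E$ of generation $k<N$ has the two children
$$(\xi_E,\ \xi_E+c_ku_E),\qquad(\xi'_E,\ \xi'_E-c_ku_E).$$

Generation $k$ has $2^k$ entries, counted with multiplicity, and these include all earlier entries. Let $\bar a$ be the mean of $a(\xi)$ over the entries of generation $N$. Computing it takes $2^N$ evaluations of $A$ and one resolvent.

**Theorem 3.4.** *Let $\mathcal M$ be a symmetric Hadamard manifold. Take $N=2$ if its sectional curvature is negative, and $N=\dim\mathcal M$ otherwise. There is $\ell_0>0$, depending only on $\mathcal M$, with the following property. Suppose that $A$ satisfies the standing conditions on $\mathcal M$, that the domain $C$ of $B$ is closed and convex, and that $Bx$ contains a vector of norm at most $L$ for each $x\in C$. If $0<\theta\le\ell\le\ell_0$, then*

$$Tx=P_C\exp_x\big(-\theta(b+\bar a)\big) \tag{3.6}$$

*is a nonexpansive self-mapping of $C$. Moreover, $\mathrm{Fix}(T)=(A+B)^{-1}0$, $\|v\|\le2\ell$, and (3.3) holds.*

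*Proof.* Let $x\in C$, and take $w\in Bx$ with $\|w\|\le L$. Then $x=J_\lambda^B\exp_x(\lambda w)$, so $\|v\|\le2\ell$. We work in setting (S), write $G=b+\bar a$, and decrease $\ell_0$ when necessary.

**Step 1.** We claim that every entry has norm $O(\|v\|)$ and that

$$\|u_E\|\le\|\Delta_E\|=O(\ell)\|u\|\quad\text{for every predecessor }u\text{ of }E. \tag{3.7}$$

Formula (2.2), applied with $x$ held fixed, shows that $a(\cdot)$ is $O(\ell)$-Lipschitz on the unit ball. The entries of the first pair differ by $O(\|v\|)$. Those of a child of a pair $F$ of generation $k$ differ by $\pm c_ku_F$. The claim follows by induction.

In particular, $G=-v+m+(\bar a-a_0)=-v+O(\ell)\|v\|$. Since $z\in C$, convexity of the distance gives

$$d(Tx,z)\le(1-\theta)\|v\|+\theta\, d(\exp_x(-G),\exp_xv)\le(1-\tfrac\theta2)\|v\| .$$

Hence $\frac\theta2\|v\|\le d(x,Tx)\le\theta\|G\|\le2\theta\|v\|$, which identifies $\mathrm{Fix}(T)$. The second part of (3.3) follows as in Theorem 3.2.

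**Step 2.** Let $x$ move along a unit speed geodesic segment in $C$. We claim that all vectors of the construction are Lipschitz in $s$, and that, almost everywhere,

$$|\Delta_E-u_E|_*=O(\ell)\sum_u|u|_*,\qquad\|\dot u_E\|\le\|\dot\Delta_E\|+O(\ell)\sum_u\|\dot u\|, \tag{3.8}$$

where $u$ runs over the predecessors of $E$.

The predecessors are mutually orthogonal. On the open set of parameters where none of them vanishes,

$$u_E=\Delta_E-\sum_u\|u\|^{-2}\langle\Delta_E,u\rangle u ,$$

and (3.8) follows from (3.7). Also by (3.7), $\Delta_E$ and $u_E$ vanish outside this set and tend to zero at its boundary. Induction on the generation shows that $u_E$ is Lipschitz. Its derivative is zero almost everywhere on its zero set, so the claim is proved.

**Step 3.** We bound all errors by one quantity. Put $t_0=|v|_*$, and let $t_k^2$ be the mean of $|u_E|_*^2$ over the pairs of generation $k$. For an entry $\xi$ of generation $N$, let $\omega_\xi$ correspond to $(\xi,a(\xi))$ in Lemma 2.1. Set

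$$Q^2=\|\dot v\|^2+\sum_{k=0}^{N-1}t_k^2+\ell^{-1}\|v\|^2|a_0|_*^2+\ell^{-1}2^{-N}\sum_\xi\|\omega_\xi\|^2 .$$

We claim first that

$$t_N=O(\ell)Q. \tag{3.9}$$

If $N=\dim\mathcal M$, a pair $E$ of generation $N$ has $N$ mutually orthogonal predecessors. Either they span $T_x\mathcal M$, or one of them vanishes and (3.7) applies. In both cases $u_E=0$.

If the curvature is at most $-\kappa<0$ and $N=2$, let $u$ be the vector $u_E$ of the first pair. Then $u\perp v$ and $\|u\|\le\|v\|$. Since $|\xi|_*^2\ge\kappa(\|\xi\|^2-\langle\xi,e\rangle^2)$, Bessel's inequality gives $\kappa\|u\|^2\le t_0^2+t_1^2$. By (3.7), $t_2=O(\ell)\|u\|$. This proves (3.9).

It follows from (3.8) and (3.9) that

$$|\Delta_E-u_E|_*=O(\ell)Q,\qquad |\Delta_E|_*=O(Q). \tag{3.10}$$

The definition of $Q$ shows that $\|v\||a_0|_*$, all $\omega_\xi$, and in particular $\dot a_0=\omega_0$, are $O(\sqrt\ell)Q$. As $\|v\|\le2\ell$, both the seminorm and the derivative of $\ell^{-1}\|v\|^2a_0$ are $O(\sqrt\ell)Q$.

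We claim next that every entry $\xi$, with $w=a(\xi)$, satisfies

$$|\xi|_*+\|\dot\xi\|=O(Q),\qquad\|\dot w\|=O(\sqrt\ell)Q,\qquad\|\xi\|\,|w|_*=O(\sqrt\ell)Q. \tag{3.11}$$

The first estimate holds in generation $1$. In any generation it implies the second, by Lemma 2.1(i). Then (3.8) gives $\dot u_E=O(Q)$, and hence the first estimate in the next generation. Finally, $w-a_0$ is a sum of at most $N$ vectors $\Delta_E$. Thus $|w-a_0|_*=O(Q)$, and the third estimate follows from $\|\xi\|=O(\|v\|)$.

**Step 4.** We apply monotonicity. By (3.11) and Lemmas 2.1 and 3.1,

$$\langle\dot w,e\rangle\ge\ell^{-1}\|\omega_\xi\|^2-q(\xi,w)-O(\sqrt\ell)Q^2. \tag{3.12}$$

By Lemma 2.2, $|m|_*$ and $\|\dot m\|$ are $O(\sqrt\ell)Q$. For the pair $(v,b)$ we therefore have

$$\omega=-\dot v+O(\sqrt\ell)Q,\qquad Y-e=\dot v+O(\ell)Q,\qquad\|v\||b|_*=O(\sqrt\ell)Q .$$

Since $b=-a_0-v+m$, Lemmas 2.1(ii) and 3.1 give

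$$\langle\dot b,e\rangle\ge\|\dot v\|^2+t_0^2+q(v,a_0)-O(\sqrt\ell)Q^2. \tag{3.13}$$

**Step 5.** We claim that $\langle\dot G,e\rangle\ge Q^2/7$. Let $\sigma_k$ be the mean of $-q(\xi,a(\xi))$ over the entries of generation $k$. Expanding the first generation and using (3.10), we obtain

$$\sigma_1\ge-q(v,a_0)+\ell^{-1}\|v\|^2|a_0|_*^2-t_0t_1-O(\sqrt\ell)Q^2. \tag{3.14}$$

The two children of a pair are displaced in opposite directions. This gives the exact identity

$$\sigma_{k+1}-\sigma_k=2^{-k-1}\Big(c_k\sum_{E\in\text{gen. }k}q(u_E,\Delta_E)-\sum_{E\in\text{gen. }k+1}q(\xi'_E,\Delta_E)\Big).$$

If $E$ belongs to generation $k+1$ and has ancestors $F_1,\dots,F_k$, then

$$|\xi'_E|_*\le c_0t_0+\sum_{j=1}^kc_j|u_{F_j}|_*+O(\sqrt\ell)Q .$$

All pairs of a given generation have equally many descendants. Hence (3.10) and the Cauchy–Schwarz inequality yield

$$\sigma_{k+1}-\sigma_k\ge\tfrac14c_kt_k^2-\tfrac12t_{k+1}\sum_{j=0}^kc_jt_j-O(\sqrt\ell)Q^2. \tag{3.15}$$

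Average (3.12) over the entries, add (3.13), and insert (3.14) and (3.15). The terms $\pm q(v,a_0)$ cancel, and those containing $t_N$ are $O(\ell)Q^2$ by (3.9). We are left with

$$\begin{aligned}\langle\dot G,e\rangle\ge{}&\|\dot v\|^2+\ell^{-1}\|v\|^2|a_0|_*^2+\ell^{-1}2^{-N}\sum_\xi\|\omega_\xi\|^2\\&+\frac14\sum_{k=0}^{N-1}c_kt_k^2-\frac12\sum_{0\le j<k\le N-1}c_jt_jt_k-O(\sqrt\ell)Q^2 .\end{aligned}$$

With $\tau_k=\sqrt{c_k}\,t_k$,

$$\sum_{j<k}c_jt_jt_k=\sum_{j<k}4^{j-k}\tau_j\tau_k\le\frac13\sum_k\tau_k^2 .$$

So the two sums in the second line together contribute at least $\frac1{12}\sum c_kt_k^2\ge\frac16\sum t_k^2$. Therefore $\langle\dot G,e\rangle\ge(\frac16-O(\sqrt\ell))Q^2$, and the claim follows.

**Step 6.** From $G=-v+m+(\bar a-a_0)$ and Steps 3 and 4, we have $|G|_*+\|\dot G\|=O(Q)$. Lemma 2.1(iii) gives

$$\Big\|\frac d{ds}\exp_x(-\theta G)\Big\|^2\le1-\big(\tfrac27\theta-O(\theta^2)\big)Q^2\le1 .$$

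Integrating along the geodesic and composing with $P_C$ completes the proof. □

We can now return to problem (1.2). For mappings $U,U'$, let $U\#U'$ denote their pointwise geodesic midpoint.

**Theorem 3.5.** *Let $\mathcal M$, $B$, $C$, $\theta$, $\ell$ and each $A_i$, $i\ge0$, be as in Theorem 3.4, and let $T_i$ be the mapping (3.6) for $A_i$. Suppose that $S$ and the equilibrium resolvent $T_r^\Phi$ are nonexpansive self-mappings of $C$, that $\mathrm{Fix}(T_r^\Phi)=\mathrm{EP}(\Phi)$, and that $\Omega\ne\emptyset$. Put*

$$U_0=S,\qquad U_1=T_r^\Phi,\qquad U_{i+2}=T_i,\qquad W_n=U_0\#\big(U_1\#(\cdots\#U_n)\big).$$

*If $f:C\to C$ is a contraction with coefficient $\delta$ and (2.3) holds, then for any $x_0\in C$ the sequence*

$$x_{n+1}=\exp_{f(x_n)}\big((1-\alpha_n)\exp^{-1}_{f(x_n)}W_nx_n\big)$$

*converges to $x^*=P_\Omega f(x^*)$.*

*Proof.* We use the averaging device of Bruck [3]. Fix $p\in\Omega$. By Theorem 3.4 and convexity of the distance, $W_n$ is nonexpansive and $d(W_nx,W_{n+1}x)\le2^{-n}d(x,p)$. Hence $W_n$ converges to a nonexpansive mapping $W^{(0)}$. Starting from $U_j$ instead gives limits $W^{(j)}=U_j\#W^{(j+1)}$, all of which fix $\Omega$.

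If $W^{(j)}x=x$, the midpoint inequality yields

$$d^2(x,p)\le d^2(x,p)-\tfrac14d^2(U_jx,W^{(j+1)}x),$$

so $U_jx=W^{(j+1)}x=x$. By induction, $\mathrm{Fix}(W^{(0)})=\Omega$.

By Lemma 2.3, the sequence $\{x'_n\}$ generated by (2.4) with $T=W^{(0)}$ converges to $x^*$. Moreover,

$$d(x_{n+1},x'_{n+1})\le\big(1-(1-\delta)\alpha_n\big)d(x_n,x'_n)+2^{1-n}d(x'_n,p).$$

The last terms are summable and $\sum\alpha_n=\infty$. Thus $d(x_n,x_n')\to0$. □

**Remark 3.6.** We compare these results with [5, Theorem 3.4].

(i) Nonexpansivity is assumed in [5]. Here it is proved, for modified mappings, from inverse strong monotonicity. By Theorem 3.3, the unmodified mapping would not do, however small the step.

(ii) Theorem 3.5 needs no summability of the differences $A_n-A_{n-1}$, no condition on a limit field, and no a posteriori condition on the iterates. Its $n$th step uses $n+1$ mappings.

(iii) Theorem 3.5 does not contain the result of [5]. It requires a symmetric manifold, fields $A_i$ which are inverse strongly monotone on all of $\mathcal M$, and a bounded selection of $B$.

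(iv) We have not optimized $\ell_0$. We do not know whether the count $2^{\dim\mathcal M}$ can be reduced substantially, or whether Theorem 3.4 has an analogue on all Hadamard manifolds of bounded geometry.

For a single inclusion, nonexpansivity also gives a rate, by the argument of Sabach and Shtern [16].

**Corollary 3.7.** *Let $T$ be as in Theorem 3.4, let $p$ solve (1.1), and let $f:C\to C$ be a contraction with coefficient $\delta$. For $x_0\in C$, put*

$$k=\frac2{1-\delta},\qquad\alpha_n=\frac k{n+k+1},\qquad K=\max\Big\{d(x_0,p),\frac{d(f(p),p)}{1-\delta}\Big\}.$$

*Then the sequence (2.4) converges to a solution, and the points $z_n=J_\lambda^B\exp_{x_n}(-\lambda Ax_n)$ satisfy*

$$\mathrm{dist}(0,Az_n+Bz_n)\le\frac{32K}{(1-\delta)\,\theta\lambda\, n}\qquad(n\ge1).$$

*The same holds on any Hadamard manifold for the mapping of Theorem 3.2, provided that $f$ is a contraction of $\mathcal M$ and $D(p,K)\subset D$.*

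*Proof.* Both $T$ and $f$ map $D(p,K)$ into itself, so Lemma 2.3 gives convergence. The numbers $s_n=d(x_{n+1},x_n)$ satisfy $s_0\le2K$ and

$$s_n\le\Big(1-\frac2{n+k+1}\Big)s_{n-1}+\frac{2Kk}{(n+k)(n+k+1)} .$$

By induction, $s_n\le2Kk/(n+k)$. Hence $d(x_n,Tx_n)\le s_n+2K\alpha_n\le4Kk/n$. Now apply (3.3). □

## 4. Applications

In this section $\mathcal M$ is symmetric and $\theta=\ell=\ell_0$, with $\ell_0$ as in Theorem 3.4.

### 4.1. Minimization problems on Hadamard manifolds

Consider the minimization of $h+g$ over $\mathcal M$. Call the pair $(h,g)$ *admissible* if $h$ is $C^2$ with $\|\nabla h\|\le L$ and $0\le\mathrm{Hess}\,h\le L$, and $g$ is convex and $L$-Lipschitz. For a suitable $L$, examples of $h$ are averages of Busemann functions or of functions $\sqrt{1+d^2(\cdot,y)}$.

Let $T_{h,g}$ be the mapping (3.6) with $A=\nabla h$, $B=\partial g$ and $C=\mathcal M$. It uses gradients of $h$ and one proximal step of $g$. When $g=0$, it is entirely explicit.

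**Theorem 4.1.** *For every admissible pair, $T_{h,g}$ is nonexpansive on $\mathcal M$, and its fixed points are the minimizers of $h+g$. Further, let*

$$x_{n+1}=T_{h_n,g_n}x_n,\qquad x'_{n+1}=T_{h'_n,g'_n}x'_n,$$

*where the two sequences of admissible pairs differ for at most $j$ indices. Then*

$$d(x_n,x'_n)\le d(x_0,x'_0)+8\ell_0^2\,j\qquad\text{for all }n\ge0 .$$

*Proof.* The first assertion is Theorem 3.4. At an index where the pairs agree, the distance does not increase. At any other index, each point moves by at most $2\theta\|v\|\le4\ell_0^2$. □

No common minimizer is assumed, and the bound does not grow with the number of shared steps. In Euclidean space, this kind of estimate underlies the stability theory of stochastic gradient descent in [9].

### 4.2. Variational inequalities on Hadamard manifolds

Let $C$ be nonempty, closed and convex. We write $\mathrm{VI}(C,A)$ for the set of $x\in C$ such that $\langle Ax,\exp_x^{-1}y\rangle\ge0$ for all $y\in C$. This is the solution set of (1.1) when $B$ is the normal cone field $N_C$. Since $0\in N_C(x)$ for $x\in C$ and $J_\lambda^B=P_C$, Theorem 3.4 applies. Lemma 2.3 and Corollary 3.7, with $f\equiv x_0$, give the following result.

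**Theorem 4.2.** *Let $A$ be $1/L$-inverse strongly monotone on $\mathcal M$ with $\|A\|\le L$, and suppose that $\mathrm{VI}(C,A)\neq\emptyset$. Let $T$ be the mapping (3.6) with $B=N_C$. For $x_0\in C$, define*

$$x_{n+1}=\exp_{x_0}\Big(\frac{n+1}{n+3}\exp_{x_0}^{-1}Tx_n\Big),\qquad z_n=P_C\exp_{x_n}(-\lambda Ax_n).$$

*Then $x_n\to x^*=P_{\mathrm{VI}(C,A)}x_0$, and for all $n\ge1$ and $y\in C$,*

$$\langle Az_n,\exp_{z_n}^{-1}y\rangle\ge-\frac{32\,L\,d(x_0,x^*)}{\ell_0^2\,n}\,d(z_n,y).$$

As in Hilbert space, the bound is linear in $d(x_0,x^*)$, and neither it nor the step size depends on the diameter of $C$.
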